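# Admissible change point tests and $L^p$ functionals of weighted CUSUM processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all admissible tests in the Gaussian limit of the two-sided at-most-one change in the mean problem. They are exactly the tests that reject when the CUSUM process leaves a band, or when an affinely renormalized mixture of its exponentials is large. The same description holds for two-sided Gaussian shift problems with a nuisance parameter present only under the alternative, if that parameter ranges over a compact metric space and the score process is continuous with positive variance. We also show that a finite weighted $L^p$ functional, $1\le p<\infty$, gives an admissible test if and only if $p=2$. For $p\ne2$ and each $m$ we construct a test of the same size that is strictly more powerful against every local alternative with at most $m$ changes. For time series with a weighted Gaussian approximation and known long run variance, this test asymptotically loses no power, uniformly over all means with at most $m$ changes.

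## 1. Admissible functionals of cumulative sum processes

Consider observations
$$X_i=\mu_i+\epsilon_i,\qquad E\epsilon_i=0,\qquad 1\le i\le N,$$
and the problem of testing $H_0:\mu_1=\dots=\mu_N$ against a change in the mean at an unknown time $k^*$. The CUSUM process is defined by
$$Z_N(k/N)=N^{-1/2}\Big(\sum_{i=1}^kX_i-\frac kN\sum_{i=1}^NX_i\Big),\qquad 0\le k\le N,$$
and by linear interpolation in between. We consider location invariant tests, that is, functions of $Z_N$ with values in $[0,1]$. Let $Z_N^0$ be the CUSUM process of the errors.

**Assumption 1.1.** There are $\sigma>0$, $0<\zeta<1/2$ and Brownian bridges $B_N$ such that
$$\sup_{1/N\le t\le 1-1/N}\frac{|Z_N^0(t)-\sigma B_N(t)|}{(t(1-t))^\zeta}=O_P(N^{\zeta-1/2}).$$

This follows from the condition on the partial sums in Horváth and Rice (2020). The proof of their Lemma 2.1 gives the bound at the points $k/N$, and a union bound for the Gaussian oscillations extends it to the intervals between them. We treat $\sigma$ as known.

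Horváth and Rice (2020) found the null limits of weighted $L^p$ functionals of the CUSUM process for all $1\le p<\infty$. Supremum functionals are treated in Csörgő and Horváth (1993, 1997). These results supply a large family of valid tests, and we ask which of them can be uniformly improved.

Some tests are known to have optimality properties. Gardner (1969) derived a quadratic statistic as a Bayes test for small changes. Andrews and Ploberger (1994, 1995) proved the weighted average optimality of exponential averages and the asymptotic admissibility of the likelihood ratio test. They worked in the setting of Davies (1977), where a nuisance parameter is present only under the alternative. Dehling et al. (2023) compare the power of weighted supremum tests with the power envelope.

Descriptions of *all* admissible tests go back to Birnbaum (1955), Farrell (1968) and Brown and Marden (1989), for regular models with a finite dimensional parameter. The form of our class is modelled on theirs. Their theorems do not apply here, since $k^*$ is not identified under $H_0$ and the limiting scores span an infinite dimensional space.

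Let $K(s,t)=\min(s,t)-st$. A single change at $k^*=\lfloor Ns\rfloor$ with $\mu_{k^*}-\mu_{k^*+1}=\sigma\delta N^{-1/2}$ will be called the local alternative $(s,\delta)$. Under it, $Z_N/\sigma$ converges in distribution to $B+\delta K(s,\cdot)$, where $B$ is a Brownian bridge. We study this limit problem together with a general one.

**Assumption 1.2.** $\{B(s),s\in S\}$ is a centered Gaussian process with covariance $K$, and one of the following holds:

(A) $S=(0,1)$ and $B$ is a Brownian bridge;

(B) $S$ is a compact metric space, $B$ has continuous paths, and $K(s,s)>0$ on $S$.

Case (B) includes the Gaussian limits for a change in a parameter vector with a trimmed range of dates, and for several changes with a minimal segment length. In these examples the direction of the change is part of $s$.

A test is a Borel function $\varphi$ of the path with values in $[0,1]$. Its size is $E\varphi(B)$, and its power is
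$$\beta_\varphi(s,\delta)=E\varphi(B+\delta K(s,\cdot)),\qquad s\in S,\ \delta\in\mathbb R\setminus\{0\}.$$
We identify tests that agree almost surely. A test $\psi$ *dominates* $\varphi$ if its size is no larger and $\beta_\psi\ge\beta_\varphi$ everywhere. The test $\varphi$ is *admissible* if this forces $\beta_\psi=\beta_\varphi$.

Fix a continuous $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$, and put
$$Q(\delta,x)=\frac{e^{\delta x}-\chi(\delta)(1+\delta x)}{\delta^2},\qquad Q(0,x)=\frac{x^2}2 .$$
This function is continuous, nonnegative, and convex in $x$. An *affine functional* is a finite sum $\ell(x)=c+\sum_i\lambda_ix(s_i)$. A *band* is a set
$$C=\{x:\ a(s)\le x(s)\le b(s)\text{ for all }s\in S\},\qquad a,b:S\to[-\infty,\infty].$$

Let $\mathcal A$ be the class of nonrandomized tests with acceptance region
$$\{B\in C,\ T<0\},\tag{1.1}$$
where $C$ is a band and $T$ is a finite limit in probability, on the event $\{B\in C\}$, of
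$$T_j=\int_{S_j\times\mathbb R}Q(\delta,B(s))\,\Lambda(ds,d\delta)+\ell_j(B).\tag{1.2}$$
Here $\Lambda$ is a nonnegative locally finite measure on $S\times\mathbb R$ and the $\ell_j$ are affine functionals. In case (A), $S_j=[t_j,1-t_j]$ for some $t_j\downarrow0$. In case (B), $S_j=S$.

**Theorem 1.1.** *If Assumption 1.2 holds, then a test is admissible if and only if it belongs to $\mathcal A$. Every other test is dominated by a member of $\mathcal A$ with strictly larger power at some alternative.*

Thus $\mathcal A$ is the minimal complete class. Taking $T=-1$ gives the weighted supremum tests. With no restriction from the band, measures $\Lambda$ concentrated on $\delta=0$ give the weighted Cramér–von Mises tests, and mixing over $\delta$ gives the exponential averages. In case (A) the two terms in (1.2) may diverge separately. For example, the test that rejects for large values of
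$$\int_0^1\frac{B^2(t)-t(1-t)}{(t(1-t))^2\,|\log (t(1-t))|}\,dt,$$
an improper integral that converges in mean square, is admissible.

The limit problem describes exactly what sequences of tests can achieve locally.

**Corollary 1.1.** *In case (A), for every test $\varphi$ there are tests $\varphi_N(Z_N/\sigma)$ whose size and local power converge to those of $\varphi$ for all errors satisfying Assumption 1.1. For i.i.d. normal errors, every sequence of tests has a subsequence whose size and local power converge to those of some test $\varphi$. Hence, for normal errors, the limiting local power functions that cannot be improved are exactly the $\beta_\varphi$ with $\varphi\in\mathcal A$.*

We now turn to $L^p$ functionals of the Brownian bridge.

**Assumption 1.3.** $w:(0,1)\to(0,\infty)$ is measurable and $\int_0^1(t(1-t))^{p/2}/w(t)\,dt<\infty$.

For a finitely supported signed measure $\nu$ on $S$ write
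$$\nu(x)=\int x\,d\nu,\qquad g_\nu=\int K(s,\cdot)\,\nu(ds),\qquad |\nu|^2=\nu(g_\nu),\qquad \beta_\varphi(\nu)=E\varphi(B+g_\nu).$$
Alternatives with at most $m$ changes correspond to measures with at most $m$ atoms.

**Theorem 1.2.** *Let $1\le p<\infty$ and $c>0$, and let Assumption 1.3 hold. In case (A), let $\varphi$ reject when $\int_0^1|x(t)|^p/w(t)\,dt>c^p$.*

*(i) If $p=2$, then $\varphi$ is admissible.*

*(ii) If $p\ne2$, then for every $m\ge1$ there are $\eta>0$ and a test $\psi$ of the same size such that*
$$\beta_\psi(\nu)\ge\beta_\varphi(\nu)+\eta\,e^{-|\nu|^2/2}\int_0^1g_\nu^2(t)\,dt$$
*for all $\nu$ with at most $m$ atoms. In particular, $\varphi$ is inadmissible.*

*(iii) If $\psi$ has size no larger than that of $\varphi$, and $\beta_\psi(\nu)\ge\beta_\varphi(\nu)$ for all finitely supported $\nu$, then $\psi=\varphi$.*

So no choice of weight makes an $L^p$ test admissible when $p\neq2$. Part (iii) shows that a bound on the number of changes is needed in (ii). The test constructed in (ii) is randomized, and we make no claim that $\eta$ is large. Against one change, Theorem 1.1 replaces it by a nonrandomized admissible test that is at least as powerful.

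Our last result compares tests uniformly over all locations and sizes of the changes. It covers the three types of weights in Horváth and Rice (2020), with symmetric trimming for the Rényi type. Let $\|x\|_N^p=\int_0^1|x(t)|^p/w_N(t)\,dt$, where one of the following holds:

(I) $w_N=w$ satisfies Assumption 1.3;

(II) $1/w_N(t)=(t(1-t))^{-1-p/2}$ on $[1/N,1-1/N]$, and $1/w_N=0$ elsewhere;

(III) $1/w_N(t)=r_N^{\kappa-p/2-1}(t(1-t))^{-\kappa}$ on $[r_N,1-r_N]$, and $1/w_N=0$ elsewhere, where $\kappa>1+p/2$, $r_N\to0$ and $Nr_N\to\infty$.

Fix $0<\alpha<1$. Let $c_N$ be the $(1-\alpha)$ quantile of $\|B\|_N$, and let $\varphi_N$ reject when $\|Z_N\|_N>\sigma c_N$. Let $M_{N,m}$ be the set of mean vectors with at most $m$ changes. We say that $\psi_N$ *improves* $\varphi_N$ against $m$ changes if its size tends to $\alpha$,
$$\liminf_{N\to\infty}\ \inf_{\mu\in M_{N,m}}(E_\mu\psi_N-E_\mu\varphi_N)\ge0,\tag{1.3}$$
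and $\limsup_N(E_\mu\psi_N-E_\mu\varphi_N)>0$ along some sequence $\mu\in M_{N,1}$ with $\sum_i(\mu_i-\bar\mu)^2=O(1)$.

**Theorem 1.3.** *Let $1\le p<\infty$ and $m\ge1$.*

*(i) Suppose that (II) holds, or that $p\ne2$ and (I) or (III) holds. Then there are tests $\psi_N(Z_N/\sigma)$ that improve $\varphi_N$ against $m$ changes for every error sequence satisfying Assumption 1.1. In case (I) one may take the test $\psi$ of Theorem 1.2(ii).*

*(ii) Suppose that $p=2$, that (I) or (III) holds, and that the errors are i.i.d. normal. Then no sequence of tests improves $\varphi_N$ against $m$ changes.*

## 2. Proofs

We write $P(A)$ for $P\{B\in A\}$. By the Cameron–Martin theorem, the law of $B+g_\nu$ has density $\exp(\nu(x)-|\nu|^2/2)$ with respect to the law of $B$. We use two consequences.

First, let $q$ be bounded and nonnegative, and let $Y=g_\lambda$ with $\lambda$ random. Put
$$q_Y(x)=E\big[q(x-g_\lambda)\exp(\lambda(x)-|\lambda|^2/2)\big].$$
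Then
$$E\big[q_Y(B)e^{\nu(B)}\big]=E\big[q(B)e^{\nu(B)}\big]\,Ee^{\nu(Y)}.\tag{2.1}$$

Second, if $|\lambda_n|$ is bounded and $g_{\lambda_n}\to0$ uniformly, then
$$f(B+g_{\lambda_n})-f(B)\stackrel P\to0\quad\text{for every real Borel function } f.\tag{2.2}$$
This is clear for continuous $f$. It extends to all $f$ by approximation, because the densities are bounded in $L^2$.

**Lemma 2.1.** *Let $F$ be a convex Borel functional with values in $(-\infty,\infty]$, and let $H(u)=P\{F(B)\le u\}$.*

*(i) If $P\{F(B)<0\}>0$, then $P\{F(B)=0\}=0$.*

*(ii) If $u_1<u_2$ and $H(u_1)\le H(u_2)/2$, then $H(u_1-v(u_2-u_1))\le2^{-v}$ for all $v\ge0$.*

*(iii) If affine functionals $\ell_n(B)$ converge in probability to a finite limit on an event of positive probability, then they converge in $L^2$.*

*Proof.* Gaussian measures are log-concave (Borell, 1974), so $\log H$ is concave. This gives (i) and (ii). A normal variable $\xi$ with $P\{|\xi|\le\eta\}\ge p_0>0$ satisfies $E\xi^2\le c(p_0)\eta^2$. Applying this to $\ell_n(B)-\ell_{n'}(B)$ gives (iii). ∎

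**Lemma 2.2.** *An admissible test is nonrandomized, and no other test dominates it.*

*Proof.* Suppose that $G=\{\eta<\varphi<1-\eta\}$ has positive probability for some $\eta>0$. Fix $s_0\in S$ and put $h=rK(s_0,\cdot)$. Let $q$ be the indicator of
$$\{x:\ x,\ x+h,\ x-h\in G,\ |x(s_0)|\le M\}.$$
By (2.2), $Eq(B)>0$ if $r>0$ is small and $M$ is large.

Let $Y=\pm h$ with equal probabilities. The function $q_Y-q$ is bounded and vanishes outside $G$, so $\varphi+\eta_1(q_Y-q)$ is a test for small $\eta_1>0$. By (2.1) it has the same size as $\varphi$, and its gain in power at $\nu$ is a positive multiple of $\cosh\nu(h)-1$. The gain is nonnegative, and it is positive at $(s_0,\delta)$. Hence $\varphi$ is inadmissible.

If $\psi$ dominates an admissible $\varphi$, their powers agree, and so do their sizes on letting $\delta\to0$. Then $(\varphi+\psi)/2$ is admissible, hence nonrandomized. This forces $\psi=\varphi$. ∎

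An *exponential sum* is a finite sum $c+\sum_i\pi_ie^{\delta_ix(s_i)}$ with $c\in\mathbb R$, $\pi_i\ge0$ and $\delta_i\ne0$. A nonconstant exponential sum is strictly convex along all lines in some direction $K(s_i,\cdot)$. Its value at $B$ therefore has a continuous distribution.

**Lemma 2.3.** *Let $A$ be the acceptance region of an admissible test $\varphi$, with $0<P(A)<1$. There are exponential sums $G_n$ such that $G_n(B)\to T\in(-\infty,\infty]$ a.s. and $A=\{T<0\}$ a.s.*

*Proof.* We begin with the finite approximation argument of Wald (1950). Let $\gamma_1,\gamma_2,\dots$ be dense in the set of alternatives. The tests form a weak* compact set, so the risk vectors
$$R_n(\psi)=\big(E\psi(B),\,1-\beta_\psi(\gamma_1),\dots,1-\beta_\psi(\gamma_n)\big)$$
form a compact convex set. Take the largest $u\ge0$ for which some test $\varphi_n$ satisfies $R_n(\varphi_n)\le R_n(\varphi)-u(1,\dots,1)$ coordinatewise. Separate the risk set from the open orthant below the latter point. This shows that $\varphi_n$ minimizes a nonzero, nonnegative combination of the risks. Hence $1-\varphi_n=1\{F_n<0\}$ for an exponential sum $F_n$.

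Power functions are continuous, so every weak* limit point of $\varphi_n$ dominates $\varphi$. By Lemma 2.2 it equals $\varphi$. Since $\varphi$ is an indicator, $E|\varphi_n-\varphi|\to0$. Passing to a subsequence, we have
$$1\{F_n<0\}\to1_A\quad\text{a.s.}\tag{2.3}$$

For large $n$, $F_n$ is nonconstant. Multiply it by a positive number so that $P\{F_n\le-1\}=P\{F_n\le0\}/2$. By Lemma 2.1(ii) the negative parts $F_n^-$ are bounded in $L^2$. Also $\liminf EF_n^-\ge P(A)/2$.

By Mazur's lemma, suitable convex combinations of $F_n^-,F_{n+1}^-,\dots$ converge in $L^2$ and a.s. to a variable $V_-$. Every sequence of nonnegative random variables has such forward convex combinations converging a.s. in $[0,\infty]$ (Delbaen and Schachermayer, 1994, Lemma A1.1). Applying these facts in turn, we may assume that the same combinations of the positive parts converge a.s. to some $V_+$.

Let $G_n$ be the corresponding combinations of the $F_n$, and put $T=V_+-V_-$. By (2.3), $T\le0$ on $A$ and $T=V_+\ge0$ off $A$, with $V_+V_-=0$. Since $EV_->0$, we have $P\{T<0\}>0$. Lemma 2.1(i), applied to $\max(\limsup G_n,-1)$, gives $P\{T=0\}=0$. ∎

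In the next two lemmas $G_n$ and $T$ are those of Lemma 2.3. Let $D$ be the set of paths at which $G_n$ has a finite limit, so that $P(D)>0$. There are finitely supported measures $\Lambda_n\ge0$ and affine functionals $\ell^*_n$ such that
$$G_n=J_{n,S}+\ell^*_n,\qquad\text{where } J_{n,I}(x)=\int_{I\times\mathbb R}Q(\delta,x(s))\,\Lambda_n(ds,d\delta).$$
We write $J_I$ for the same integral with respect to a measure $\Lambda$.

**Lemma 2.4.** *Along a subsequence, $\Lambda_n$ converges vaguely to a locally finite measure $\Lambda$. There is a band $C$ with $P(D\setminus C)=0$ such that, a.s. on $C$, $J_{n,I}\to J_I<\infty$ for every compact $I\subset S$ with $\Lambda(\partial I\times\mathbb R)=0$.*

*Proof.* Let $h_i=K(s_i,\cdot)$, where the $s_i$ are dense in $S$. The open sets $O_i=\{h_i>0\}$ cover $S$. Let $D_0$ consist of those $x\in D$ such that, for each $i$, both paths $x\pm rh_i$ lie in $D$ for some rational $r>0$. By (2.2), $P(D\setminus D_0)=0$.

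Since $2(\cosh u-1)\ge u^2$,
$$G_n(x+h)+G_n(x-h)-2G_n(x)\ge\int e^{\delta x(s)}h^2(s)\,d\Lambda_n .$$
On any compact set, some finite sum of the $h_i^2$ is bounded away from zero. Therefore
$$\sup_n\int_{I\times\mathbb R}e^{\delta x(s)}\,d\Lambda_n<\infty\qquad\text{for }x\in D_0\text{ and compact } I.\tag{2.4}$$
In particular the $\Lambda_n$ are locally bounded, which gives the subsequence and $\Lambda$.

Define $C$ by $a(s)=\inf_{x\in D_0}x(s)$ and $b(s)=\sup_{x\in D_0}x(s)$. Suppose that $x\in C$ touches $b$ at a point of $O_i$. Then $x\le b$ on $O_i$, while $x+rh_i$ violates this inequality for every $r>0$. Each line in direction $h_i$ contains at most one such path, so these paths form a null set. The same argument applies to $a$. Hence almost every $x\in C$ satisfies $a<x<b$ everywhere on $S$.

Fix such an $x$. Each point of $S$ has a compact neighbourhood $O$ on which $x_-+\eta\le x\le x_+-\eta$ for some $x_\pm\in D_0$ and $\eta>0$. For $M\ge2$,
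$$\int_{O\times\{|\delta|>M\}}Q(\delta,x(s))\,d\Lambda_n\le e^{-\eta M}\int_{O\times\mathbb R}\big(e^{\delta x_-(s)}+e^{\delta x_+(s)}\big)\,d\Lambda_n .$$
By (2.4) this tends to zero as $M\to\infty$, uniformly in $n$. Covering $I$ by finitely many such neighbourhoods and using vague convergence completes the proof. ∎

In case (A), mass of $\Lambda_n$ may escape to the end points 0 and 1. The next lemma shows that it leaves only an affine term behind.

**Lemma 2.5.** *In case (A), choose $S_j=[t_j,1-t_j]$ with $1/2>t_j\downarrow0$ and $\Lambda(\partial S_j\times\mathbb R)=0$. Then $P(C\setminus D)=0$, and there are affine functionals $\ell_j$ such that $J_{S_j}+\ell_j\to T$ in probability on $C$.*

*Proof.* Let $z_j$ equal $B$ outside $S_j$ and interpolate linearly across $S_j$. Put $y_j=B-z_j$. These two processes are independent. The $\sigma$-fields $\sigma(z_j)$ decrease to a trivial $\sigma$-field, because compactly supported functions are dense in the Cameron–Martin space of the bridge.

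If $\lambda_n$ is the linear part of $\ell_n^*$, then
$$G_n(B)-J_{n,S_j}(B)=\lambda_n(y_j)+R_{n,j}(z_j),\qquad R_{n,j}=J_{n,S\setminus S_j}+\ell_n^*,$$
and $R_{n,j}$ is convex. The left side has a finite limit a.s. on $D$. By Fubini's theorem and Lemma 2.1(iii), $\lambda_n(y_j)$ converges in $L^2$ to some $L_j(y_j)$. Along a diagonal subsequence it converges a.s. for every $j$. With $R_j=\limsup_nR_{n,j}$ we obtain
$$T=J_{S_j}(B)+L_j(y_j)+R_j(z_j)\qquad\text{a.s. on }C.\tag{2.5}$$
Thus $D$ is a.s. the intersection of $C$ with the tail event $\{R_j(z_j)<\infty\text{ infinitely often}\}$. This event has positive probability, hence probability one. So $P(C\setminus D)=0$.

It remains to approximate $R_j(z_j)$ by affine functionals. By reverse martingale convergence, $P(C\mid z_j)\to P(C)>0$ in $L^1$. Hence, for events $\Omega_j$ determined by $z_j$ and by variables independent of $B$,
$$P(\Omega_j\cap\{B\in C\})\to0\quad\text{implies}\quad P(\Omega_j)\to0.\tag{2.6}$$

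Let $e_j$ be a linear isometry from $\mathbb R^2$ onto the span of $K(t_j,\cdot)$ and $K(1-t_j,\cdot)$, with the Cameron–Martin norm. Write $z_j=e_j(\xi_j)+v_j$, where $v_j$ vanishes on $S_j$. Then $y_j,\xi_j,v_j$ are independent, and $\xi_j$ is standard normal in $\mathbb R^2$. We regard $R_j$ as a function of $(\xi_j,v_j)$.

Let $v_j'$ be a copy of $v_j$ independent of $B$. The bridge $B'_j=B-v_j+v_j'$ agrees with $B$ on $S_j$. By martingale convergence, $f(B_j')-f(B)\to0$ in probability for every real Borel function $f$. Apply this to $1_C$ and $T1_C$. Then (2.5) and (2.6) give
$$R_j(\xi_j,v_j)-R_j(\xi_j,v_j')=o_P(1).\tag{2.7}$$

Next fix $u\in\mathbb R^2$. The shift $e_j(u)$ leaves $y_j$ unchanged. It has Cameron–Martin norm $|u|$ and supremum norm at most $|u|t_j^{1/2}$. By (2.2), the second difference of $T$ along this shift is $o_P(1)$ on $C$. The second difference of $J_{S_j}$ is nonnegative. So (2.5) and (2.6) give the following, first for $v_j$ and then, by equality in law, for $v_j'$:
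$$R_j(\xi_j+u,v'_j)+R_j(\xi_j-u,v'_j)-2R_j(\xi_j,v'_j)\le o_P(1).\tag{2.8}$$
All terms in (2.7) and (2.8) are finite with probability tending to one.

Fix $\eta>0$ and $M>1$. By (2.7), (2.8) and Fubini's theorem, for large $j$ there is a value $v$ such that $\rho=R_j(\cdot,v)$ has two properties:

- $P\{|R_j(z_j)-\rho(\xi_j)|\le\eta\}\ge1-\eta$.
- At some $\xi_0$ with $|\xi_0|_1\le1$, the second differences of $\rho$ with steps $(M,0)$ and $(0,M)$ involve only finite values and are at most $\eta$.

As an upper limit of convex functions, $\rho$ is then finite and convex on the square $|\xi-\xi_0|_1\le M$. Let $\ell$ be a supporting affine function at $\xi_0$. Then $0\le\rho-\ell\le\eta$ at the four vertices, and hence on the whole square. Therefore
$$P\{|R_j(z_j)-\ell(\xi_j)|>2\eta\}\le\eta+P\{|\xi_j|_1>M-1\}.$$
Now let $\eta\to0$ and $M\to\infty$ slowly with $j$, and replace $L_j(y_j)$ by $\lambda_n(y_j)$ with $n=n(j)$ large. Both $\ell(\xi_j)$ and $\lambda_n(y_j)$ are affine functionals of $B$, so (2.5) proves the lemma. ∎

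*Proof of Theorem 1.1. Necessity.* Let $\varphi$ be admissible, with acceptance region $A$. If $P(A)$ is 0 or 1, take $C$ to be the whole space and $T=1$ or $T=-1$. Otherwise Lemmas 2.3 and 2.4 show that $A=C\cap\{T<0\}$ a.s.

In case (A), Lemma 2.5 gives (1.2). In case (B), take $I=S$ in Lemma 2.4. Then $\ell_n^*=G_n-J_{n,S}$ converges a.s. on $D$, and so in $L^2$ by Lemma 2.1(iii). Thus $T$ is finite on $C$, where it is the limit in probability of $J_S+\ell_n^*$.

*Sufficiency.* Let $A$ be the region (1.1). We may assume $P(A)>0$, since otherwise the power is identically one. Suppose that $\psi$ dominates $\varphi=1-1_A$, and put $f=1-\psi$. Then $Ef\ge P(A)$ and
$$E[fe^{\delta B(s)}]\le E[1_Ae^{\delta B(s)}]\qquad\text{for all } s,\delta,\tag{2.9}$$
where the case $\delta=0$ follows by continuity.

As in Birnbaum (1955) and Stein (1956), letting $\delta\to\pm\infty$ shows that $f=0$ a.s. on $\{B(s)>b(s)\}$ and on $\{B(s)<a(s)\}$. Countably many of these open sets cover the complement of $C$. So $f=0$ a.s. off $C$.

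The two sides of (2.9) agree at $\delta=0$, and hence so do their derivatives there. Thus $E[f\ell]=E[1_A\ell]$ for every affine functional $\ell$. It follows that $E[fQ(\delta,B(s))]\le E[1_AQ(\delta,B(s))]$ for all $s$ and $\delta$. By Tonelli's theorem,
$$E[fT_j]\le E[1_AT_j].\tag{2.10}$$

We use convexity to pass to the limit. The integrals $J_{S_j}$ increase with $j$ and $T$ is finite, so each $T_j$ is a.s. finite on $C$. Extend $T_j$ by $+\infty$ off $C$, which gives a convex functional. Since $T_j\to T$ in probability on $C$, Lemma 2.1(ii) applies with the same $u_1,u_2$ for all large $j$. Hence these $T_j^-1_C$ are uniformly integrable, and $T^-1_C$ is integrable. Fatou's lemma gives
$$E[fT]\le\liminf_jE[fT_j].\tag{2.11}$$

For $i>j$, the difference $T_i-T_j=J_{S_i\setminus S_j}+\ell_i-\ell_j$ is also convex on $C$, and we extend it in the same way. Given $\eta>0$, Lemma 2.1(ii) applies to it with $u_1=-\eta$ and $u_2=\eta$ when $j$ is large. This yields $E[(T_j-T_i)^+1_C]\le4\eta$. Letting $i\to\infty$, we get $E[(T_j-T)^+1_C]\le4\eta$. Thus
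$$\limsup_jE[1_AT_j]\le E[1_AT]=-E[T^-1_C].\tag{2.12}$$

Combining (2.10)–(2.12),
$$E[fT^+1_C]+E[(1-f)T^-1_C]\le0 .$$
So $f=1_A$ except possibly on $C\cap\{T=0\}$. This set is null by Lemma 2.1(i), applied to $\max(\limsup T_j,-1)$ along an a.s. convergent subsequence. Hence $\psi=\varphi$.

*Completeness.* The tests dominating a given $\varphi$ form a weak* compact set. Maximize $\sum_i2^{-i}\beta_\psi(\gamma_i)$ over this set, with the $\gamma_i$ dense among the alternatives. A maximizer is admissible. If $\varphi$ is inadmissible, the maximizer has a different power function, and so has strictly larger power somewhere. ∎

Assumption 1.1 can be written as
$$|Z_N^0(t)/\sigma-B_N(t)|\le O_P(1)\,(t(1-t))^{1/2}(Nt(1-t))^{\zeta-1/2},\qquad \tfrac1N\le t\le1-\tfrac1N.\tag{2.13}$$
On the two remaining intervals, linear interpolation gives $|Z_N^0(t)|\le O_P(1)(t(1-t))^{1/2}$.

*Proof of Corollary 1.1.* Choose tests $\varphi_N$ with Lipschitz constants at most $\log N$ in the supremum norm, such that $\varphi_N(B)\to\varphi(B)$ in probability. By absolute continuity, their power functions converge to $\beta_\varphi$. Under the local alternative $(s,\delta)$, including $\delta=0$,
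$$\sup_t|Z_N(t)/\sigma-B_N(t)-\delta K(s,t)|=O_P(N^{\zeta-1/2}).$$
This proves the first claim.

For i.i.d. normal errors, $Z_N^0/\sigma$ is distributed as the polygonal interpolation of $B$ at the points $k/N$. Any test based on $Z_N$ is therefore a test $\psi_N$ in the limit problem, with local power $\beta_{\psi_N}(\lfloor Ns\rfloor/N,\delta)$. The likelihood ratios converge in $L^1$, so a weak* convergent subsequence gives the second claim. The third follows from Theorem 1.1. ∎

The improvement of the $L^p$ tests rests on the following lemma. It gives two random vectors such that the one with the smaller $\ell^p$ norm has the larger exponential moments in all sparse directions.

**Lemma 2.6.** *Let $1\le p<\infty$, $p\ne2$ and $m\ge1$. There are $d$, $0<\gamma<1$ and bounded random vectors $V,V'\in\mathbb R^d$ such that $|V|_p\le1-\gamma$ and $|V'|_p\ge1+\gamma$ a.s., and*
$$Ee^{u\cdot V}\ge Ee^{u\cdot V'}\ge1$$
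*whenever $u$ has at most $m$ nonzero coordinates.*

*Proof.* Let $\Delta_k=|k+1|^p-2|k|^p+|k-1|^p$. We claim that $\Delta_k^2>\Delta_{k-1}\Delta_{k+1}$ for some integer $k$. If $p<2$, take $k=0$, since $\Delta_0=2$ and $\Delta_{\pm1}=2^p-2\in[0,2)$. If $p>2$, the positive ratios $\Delta_{k+1}/\Delta_k$, $k\ge0$, start above 1 and tend to 1, so they decrease somewhere.

Hence there are real $a_0,a_1$ with
$$a_1^2\Delta_{k+1}-2a_0a_1\Delta_k+a_0^2\Delta_{k-1}<0.\tag{2.14}$$
Consider the finitely supported signed measure with Laplace transform
$$(e^u-2+e^{-u})\,e^{(k-1)u}(a_1e^u-a_0)^2\ge0 .$$
Its total mass is zero, and its integral of $|x|^p$ is the left side of (2.14). Draw $\xi$ and $\xi'$ from its normalized positive and negative parts, and multiply them by independent random signs. Then
$$Ee^{u\xi}\ge Ee^{u\xi'}\ge1\quad(u\in\mathbb R),\qquad E|\xi|^p<E|\xi'|^p.\tag{2.15}$$

We now use random polynomials to produce $m$-wise independent variables (cf. Joffe, 1974). Let $f$ be a step function on $\mathbb R/\mathbb Z$ that carries the uniform law to the law of $\xi$. Let $\omega_0,\dots,\omega_{m-1}$ be independent and uniform on $\mathbb R/\mathbb Z$, and put
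$$V_i=f\big(\omega_0+\omega_1i+\dots+\omega_{m-1}i^{m-1}+\sqrt2\,i^m\big),\qquad1\le i\le d.$$
A nonsingular integer matrix, here a Vandermonde matrix, preserves Haar measure on the torus. So any $m$ of the $V_i$ are independent copies of $\xi$.

A polynomial sequence with irrational leading coefficient is equidistributed modulo 1 (Weyl, 1916). This holds uniformly in the lower coefficients, since Weyl's differencing bound for the exponential sums does not involve them. Thus $d^{-1}\sum_i|V_i|^p\to E|\xi|^p$ uniformly in $\omega$.

Construct $V'$ from $\xi'$ in the same way. By (2.15), it suffices to take $d$ large and multiply both vectors by a suitable common constant. ∎

*Proof of Theorem 1.2.* Part (i) follows from Theorem 1.1, with $\Lambda$ equal to $2\,dt/w(t)$ on the line $\delta=0$.

For (ii), let $\|x\|^p=\int|x|^p/w$. Take $I=(0,1)$ and $r=1$; these two symbols will take other values in the next proof. Put
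$$\|x\|_*=\|x\|+r^{-1/2}\sup_I|x|,\qquad q(x)=(c\gamma/2-\|x\|_*)^+ .$$
A centered Gaussian measure on a separable Banach space gives positive mass to every ball around zero. So $Eq(B)>0$.

Let $e_1,\dots,e_d$ be tent functions with disjoint compact supports in $I$ and $\|e_i\|=c$. With $V,V'$ from Lemma 2.6, define
$$Y=\sum_iV_ie_i\pm\eta_0r^{-1/2}K(\tau,\cdot),\qquad Y'=\sum_iV_i'e_i .$$
Here the sign is fair, $\tau$ is uniform on $I$, and the sign, $\tau$ and $V$ are independent. Choose $\eta_0>0$ so small that the last term of $Y$ always has $\|\cdot\|$ norm at most $c\gamma/2$. Then $\|Y\|\le c(1-\gamma/2)$ and $\|Y'\|\ge c(1+\gamma)$. Consequently $q_Y$ vanishes where $\varphi=1$, and $q_{Y'}$ vanishes where $\varphi=0$.

The shifts $Y,Y'$ are polygonal and bounded in $\|\cdot\|_*$. Each has the form $g_\lambda$, with $\lambda$ supported in $I$ and of total variation $O(r^{-1/2})$. Thus $|\lambda(x)|=O(\|x\|_*)$, and $q_Y,q_{Y'}$ are bounded and Lipschitz for $\|\cdot\|_*$. For small $\eta_1>0$,
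$$\psi=\varphi+h,\qquad h=\eta_1(q_Y-q_{Y'}),\tag{2.16}$$
is therefore a test. By (2.1), $Eh(B)=0$.

If $\nu$ has at most $m$ atoms, then $u=(\nu(e_1),\dots,\nu(e_d))$ has at most $m$ nonzero coordinates. Since $q$ is even, $E[q(B)e^{\nu(B)}]\ge Eq(B)$. By (2.1) and Lemma 2.6,
$$\begin{aligned}Eh(B+g_\nu)&=\eta_1e^{-|\nu|^2/2}E[q(B)e^{\nu(B)}]\Big(Ee^{u\cdot V}\,E\cosh\big(\eta_0r^{-1/2}g_\nu(\tau)\big)-Ee^{u\cdot V'}\Big)\\&\ge\frac{\eta_1\eta_0^2}{2r}\,Eq(B)\,e^{-|\nu|^2/2}\,Eg_\nu^2(\tau).\end{aligned}\tag{2.17}$$
This proves (ii).

For (iii), let $f=1-\psi$ and $A=\{\|x\|\le c\}$. Now (2.9) holds with $B(s)$ replaced by any $\nu(B)$, and hence by any variable in the closed linear span of the $B(s)$. This span contains $L(B)$ for every continuous linear functional $L$ on $L^p(dt/w)$, by Hölder's inequality and Assumption 1.3. Let $\delta\to\infty$ for each $L$ in a countable norming family. This gives $f=0$ a.s. off $A$. Since $Ef\ge P(A)$, we conclude that $f=1_A$. ∎

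*Proof of Theorem 1.3.* For $\mu\in M_{N,m}$ we have $Z_N/\sigma=Z_N^0/\sigma+g_\nu$. Here $\nu$ has at most $m$ atoms, all at points $k/N$, and $|\nu|^2=\sigma^{-2}\sum_i(\mu_i-\bar\mu)^2$.

*Preliminaries for (I) and (III).* The measures $\pi_N(dt)=(t(1-t))^{p/2}dt/w_N(t)$ satisfy
$$\sup_N\pi_N((0,1))<\infty,\qquad \pi_N\{t:Nt(1-t)\le M\}\to0\quad\text{for every }M.\tag{2.18}$$
Define $\|\cdot\|_*$ as above, using $\|\cdot\|_N$. In case (I) keep $I=(0,1)$ and $r=1$. In case (III) take $I=(r_N,2r_N)$ and $r=r_N$. By (2.13), the bound following it, and (2.18),
$$\|Z_N^0/\sigma-B_N\|_*=o_P(1).\tag{2.19}$$

In case (III), the processes $r^{-1/2}B(ru)$ and $r^{-1/2}B(1-ru)$ converge jointly on compact intervals to independent Wiener processes $W_1,W_2$. The interval $[Mr,1-Mr]$ contributes $O(M^{1+p/2-\kappa})$ to $E\|B\|_N^p$. Thus, as in Lemma 2.3 of Horváth and Rice (2020),
$$\Big(\|B\|_N^p,\ r^{-1/2}\sup_I|B|\Big)\stackrel{\mathcal D}\to\Big(\int_1^\infty\frac{|W_1(u)|^p+|W_2(u)|^p}{u^\kappa}\,du,\ \sup_{1\le u\le2}|W_1(u)|\Big).$$
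In both cases, then, $\|B\|_N$ converges in law to a Gaussian norm. By the argument of Lemma 2.1(i), the limit has a continuous distribution on $(0,\infty)$. Hence $c_N$ is bounded away from 0 and $\infty$, and the size of $\varphi_N$ tends to $\alpha$. Also $\liminf_NP\{\|B\|_*<\eta\}>0$ for each $\eta>0$.

*Part (i) in cases (I) and (III).* Use (2.16) with $c=c_N$, and write $\psi_N=\varphi_N+h_N$. In case (III), take the $e_i$ to be multiples of fixed tents on $(1,2)$, dilated by $r$. Their heights are of order $r^{1/2}$. By (2.18) and the inequality $K(\tau,t)\le(\tau t(1-t))^{1/2}$, the norm $\|r^{-1/2}K(\tau,\cdot)\|_*$ is bounded for $\tau\in I$.

It follows that $\eta_0$, $\eta_1$ and the Lipschitz constant of $h_N$ can be chosen independently of $N$, and that $\liminf_N Eq(B)>0$. By (2.19),
$$\sup_\nu\big|Eh_N(Z_N^0/\sigma+g_\nu)-Eh_N(B+g_\nu)\big|\to0 .$$
Together with $Eh_N(B)=0$ and (2.17), this gives the limiting size $\alpha$ and (1.3).

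In case (I), the bound (2.17) stays positive at every local alternative. In case (III) it stays positive when $\nu$ has mass $r_N^{-1/2}$ at $\lfloor Nr_N\rfloor/N$, and then $|\nu|\le1$.

*Part (i) in case (II).* Put $s=\log(t/(1-t))$ and $\tilde x(s)=x(t)/(t(1-t))^{1/2}$. Then $\|x\|_N^p=\int|\tilde x|^p\,ds$, where $s$ ranges over $|s|\le\log(N-1)$. The process $\tilde B$ is stationary with covariance $e^{-|s-s'|/2}$. Moreover, $(\|B\|_N^p-E\|B\|_N^p)/(\log N)^{1/2}$ has a nondegenerate normal limit (Csörgő and Horváth, 1993; Horváth and Rice, 2020, Lemma 2.2).

Let $a_N=(\log N)^{1/(4p)}$, and let $z$ be the $1-\alpha/2$ standard normal quantile. Let $\psi_N$ reject when
$$2|Z_N(1/2)|>\sigma z\qquad\text{or}\qquad\sup_{|s|\le\log(N-1)}|\tilde Z_N(s)|>\sigma a_N .$$
By (2.13), the supremum of $|\tilde Z_N^0|$ over this range is $O_P((\log\log N)^{1/2})=o_P(a_N)$. So the size of $\psi_N$ tends to $\alpha$. The first condition alone gives power at least $\alpha-o(1)$, uniformly in $\nu$. It also gives limiting power greater than $\alpha$ at every local alternative with one change.

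Let $\theta_i$ be the atoms of $\nu$, let $s_i$ be their images, and put $\rho=\max_i|\tilde g_\nu(s_i)|$. On the set where $\rho>2a_N$, the power of $\psi_N$ tends to one uniformly. It remains to show that the power of $\varphi_N$ tends to $\alpha$ uniformly over $\rho\le2a_N$.

We have
$$|g_\nu(t)|\le\sum_i|g_\nu(\theta_i)|\,K(\theta_i,t)/K(\theta_i,\theta_i),$$
since this holds at 0, 1 and the atoms, and between these points the left side is convex and the right side is linear. With (2.13) this gives
$$|\tilde Z_N/\sigma-\tilde B_N|\le O_P(1)\,d_N,\qquad d_N(s)=(Ne^{-|s|})^{\zeta-1/2}+2a_N\sum_ie^{-|s-s_i|/2},$$
where the $O_P(1)$ factor does not depend on $\nu$. Therefore, uniformly over $\rho\le2a_N$,
$$\big|\|Z_N/\sigma\|_N^p-\|B_N\|_N^p\big|\le O_P(1)\int\big(d_N|\tilde B_N|^{p-1}+d_N^p\big)\,ds=O_P(a_N^p)=o_P((\log N)^{1/2}).$$
The normal limit above now gives the claim.

*Part (ii).* Realize $Z_N^0/\sigma$ as the polygonal interpolation of $B$, so that Assumption 1.1 holds with $B_N=B$. Suppose that $\psi_N$ has limiting size $\alpha$ and satisfies (1.3). Put $h_N=\psi_N-\varphi_N$ and $U(t)=B(t)/(t(1-t))^{1/2}$. Under $H_0$ we have $Eh_N\to0$.

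Apply (1.3) to single changes of both signs. For each fixed $\rho>0$ this gives
$$\liminf_N\ \min_{1\le k<N}E\big[h_N\big(\cosh(\rho U(k/N))-1\big)\big]\ge0 .$$
Dividing by $\rho^2$ and letting $\rho\to0$, we get $\liminf_N\min_kE[h_NU^2(k/N)]\ge0$. If $Nt(1-t)>M$, replacing $t$ by the nearest grid point changes $U^2(t)$ by $O(M^{-1/2})$ in $L^1$. Integrating with respect to $\pi_N$ and using (2.18), we obtain
$$\liminf_NE\big[h_N(\|B\|_N^2-c_N^2)\big]\ge0 .$$

By (2.19), $\varphi_N-1\{\|B\|_N>c_N\}\to0$ in probability. Also $\|B\|_N^2$ is bounded in $L^2$. Hence
$$E\Big[\big|\psi_N-1\{\|B\|_N>c_N\}\big|\;\big|\|B\|_N^2-c_N^2\big|\Big]\to0 .$$
Since the limit law of $\|B\|_N$ is continuous, $E|h_N|\to0$. By the Cauchy–Schwarz inequality,
$$|E_\mu\psi_N-E_\mu\varphi_N|\le e^{|\nu|^2/2}(Eh_N^2)^{1/2}\to0$$
whenever $|\nu|$ is bounded. Thus $\psi_N$ does not improve $\varphi_N$. ∎

## References

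Andrews, D. W. K. and Ploberger, W. (1994). Optimal tests when a nuisance parameter is present only under the alternative. *Econometrica* 62, 1383–1414.

Andrews, D. W. K. and Ploberger, W. (1995). Admissibility of the likelihood ratio test when a nuisance parameter is present only under the alternative. *Ann. Statist.* 23, 1609–1629.

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* 26, 21–36.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Brown, L. D. and Marden, J. I. (1989). Complete class results for hypothesis testing problems with simple null hypotheses. *Ann. Statist.* 17, 209–235.

Csörgő, M. and Horváth, L. (1993). *Weighted Approximations in Probability and Statistics.* Wiley.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis.* Wiley.

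Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* 64, 247–254.

Dehling, H., Vuk, K. and Wendler, M. (2023). Power of weighted test statistics for structural change in time series. arXiv:2302.08795.

Delbaen, F. and Schachermayer, W. (1994). A general version of the fundamental theorem of asset pricing. *Math. Ann.* 300, 463–520.

Farrell, R. H. (1968). Towards a theory of generalized Bayes tests. *Ann. Math. Statist.* 39, 1–22.

Gardner, L. A. (1969). On detecting changes in the mean of normal variates. *Ann. Math. Statist.* 40, 116–126.

Horváth, L. and Rice, G. (2020). Limit results for $L^p$ functionals of weighted CUSUM processes. arXiv:2010.02476.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2, 161–162.

Stein, C. (1956). The admissibility of Hotelling's $T^2$-test. *Ann. Math. Statist.* 27, 616–623.

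Wald, A. (1950). *Statistical Decision Functions.* Wiley.

Weyl, H. (1916). Über die Gleichverteilung von Zahlen mod. Eins. *Math. Ann.* 77, 313–352.
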